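# The Lloyd algorithm is uniformly nondegenerate after $n-1$ steps on convex bodies, and weakly convergent on every compact support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emelianenko, Ju and Rand proved that the $n$ generators of the Lloyd algorithm stay a positive distance apart when the density is integrable and almost everywhere positive on a bounded convex domain. Their distance depends on the initial generators and is not estimated. We prove a uniform and explicit bound for every probability measure whose support is a convex body $K\subset\mathbb R^d$. From iteration $n-1$ on, the distances between generators and the inradii of the Voronoi regions are at least a constant that does not depend on the initial generators. For a density whose supremum is at most $\Lambda$ times its infimum, one can take $r(K)\,(3(d+1)\sqrt\Lambda)^{-(n-1)}$, where $r(K)$ is the inradius of $K$. The waiting time $n-1$, the exponential order in $n$, and the power of $\Lambda$ in the inradius bound are optimal.

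For every compactly supported measure, with generators of empty regions left in place, we also bound the number of iterations in which some generator moves by $\varepsilon$ or more. This bound depends neither on $n$ nor on the initial generators, and every limit point is centroidal. Nondegeneracy holds for all $n$ and all distinct initial generators in the convex hull of the support if and only if the support is convex.

**Key words.** Centroidal Voronoi tessellations, quantization, Lloyd algorithm, nondegeneracy, global convergence

**AMS subject classifications.** 65D99, 94A34, 52C17

## 1. Introduction

Let $\mu$ be a Borel probability measure on $\mathbb R^d$ with compact support $S$, and let $K$ be the convex hull of $S$. A configuration $Z=(z_1,\dots,z_n)\in K^n$ of *generators* has the *Voronoi regions*
$$V_i(Z)=\{x\in K:\ |x-z_i|\le |x-z_j|\ \text{ for all } j\}$$
and the *quantization energy*
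$$\mathcal G(Z)=\int \operatorname{dist}(x,Z)^2\,d\mu(x),\qquad \operatorname{dist}(x,Z)=\min_i|x-z_i|.$$
Suppose that $\mu$ vanishes on hyperplanes. Distinct generators then form a *centroidal Voronoi tessellation* (CVT) if each region has positive mass and has its generator as centroid. We refer to [4] for applications. The usual way to compute a CVT is the following iteration [8].

**Algorithm 1.1 (Lloyd algorithm).** Choose $n$ distinct generators in $K$, and repeat:

1. Assign each point of $K$ to a nearest generator.
2. Move each generator to the centroid of the mass assigned to it. If that mass is zero, leave the generator in place.

The difficulty in analyzing this iteration is that generators might approach one another, or regions might lose their mass. Sabin and Gray [12] obtained a convergence theorem that admits such degenerate limits. Du, Emelianenko and Ju [3] excluded them, with an explicit estimate, for smooth positive densities on an interval.

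Emelianenko, Ju and Rand [5] treated all dimensions, for an integrable and almost everywhere positive density on a bounded convex domain. They proved that the iterates $Z^k$ keep their generators at least some distance $D_{Z^0}>0$ apart. They deduced *weak global convergence*: all limit points are CVTs, $\nabla\mathcal G(Z^k)\to0$, and $\|Z^{k+1}-Z^k\|\to0$. The constant $D_{Z^0}$ comes from an argument by contradiction, and its lack of an estimate is noted in [5, Remark 3.3]. Section 4 of that paper asks whether the density can be replaced by a general measure, and whether convexity is necessary.

Pagès and Yu [10] extended the nondegeneracy statement to bounded Lloyd sequences for measures that vanish on hyperplanes and have convex, possibly unbounded, support. They also obtained boundedness and distinct limiting generators when the initial energy is below the optimal energy for $n-1$ generators. Bourne and Roper [2] proved convergence results for centroidal power diagrams, assuming that regions do not vanish. Portales, Cazelles and Pauwels [11] proved convergence to a single point for globally subanalytic densities with compact convex support, using the nonexplicit mass bound of [5].

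We know of no earlier nondegeneracy bound that is explicit for $d\ge2$, or that holds from a fixed iteration on for all initial generators. The variant of the algorithm with prescribed equal masses is different, since there the masses cannot become small [9].

In this paper we strengthen the main theorem of [5] in three ways.

- **Uniform nondegeneracy.** If $S$ is convex, all iterates $Z^k$ with $k\ge n-1$ satisfy explicit lower bounds on separation, inradius and mass, independently of $Z^0$ (Theorem 3.7). The measure may be singular and may have atoms. For densities bounded above and below, the bound is $c^{\,n-1}r(K)$ with $c$ independent of the shape of $K$. The waiting time and the exponential order are optimal (Proposition 3.9).
- **Convergence without convexity.** For every compactly supported $\mu$, the steps tend to zero and the limit points are centroidal. The number of large steps has an explicit bound independent of $n$ and $Z^0$ (Theorem 3.8).
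- **Necessity of convexity.** If $S$ is not convex, a region can be empty forever (Proposition 3.10).

As in [5, Lemma 3.2], we start from the fact that a centroid lies well inside a convex region. Unlike [5, 10], we then prove nondegeneracy without using the energy. We show that a region with a large inscribed ball keeps one, and that the remaining regions must together cover another ball. A covering theorem of Kadets [6] then produces one more large region at every step.

Section 2 fixes the notation. Subsection 3.1 contains the lemmas, Subsection 3.2 the nondegeneracy theorem, Subsection 3.3 the convergence theorem, and Subsection 3.4 the examples. Section 4 lists some remaining questions.

## 2. Preliminaries

Throughout, $n\ge2$ and $S$ has more than one point. After passing to the affine hull of $S$, we may assume that $K$ is a *convex body*, that is, a compact convex set with nonempty interior. We write $\ell=\operatorname{diam}K$. The open ball is $B(x,s)$, and $r(V)$ is the largest radius of a ball contained in a convex body $V$. Put
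$$\omega(s)=\inf_{x\in S}\mu(B(x,s)).$$
This function is nondecreasing. It is positive for $s>0$: finitely many balls of radius $s/2$ centered in $S$ cover $S$, and every $B(x,s)$ with $x\in S$ contains one of them.

Let $\hat K^n$ be the set of configurations in $K^n$ with distinct generators. For $Z\in\hat K^n$, the regions $V_i(Z)$ are convex bodies that cover $K$, and the interior of each is disjoint from all the others. Since $\mu$ may charge their boundaries, we make the treatment of ties explicit.

**Definition 2.1.** An *allocation* for $Z\in K^n$ is a family of Borel functions $w_i:K\to[0,1]$ with $\sum_i w_i=1$ and $w_i=0$ outside $V_i(Z)$. The corresponding *Lloyd step* $Z\to Z'$ is given by
$$m_i=\int w_i\,d\mu,\qquad z_i'=\frac1{m_i}\int x\,w_i\,d\mu\ \text{ if } m_i>0,\qquad z_i'=z_i\ \text{ if } m_i=0 .$$
A *Lloyd sequence* is a sequence $(Z^k)_{k\ge0}$ in $\hat K^n$ in which each $Z^k\to Z^{k+1}$ is a Lloyd step. A configuration is *centroidal* if $Z'=Z$ for some allocation. It is *nondegenerate* if it lies in $\hat K^n$ and the interior of each region has positive mass.

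We always have $z_i'\in V_i(Z)$. If $Z\in\hat K^n$, then $w_i=1$ on the interior of $V_i(Z)$.

Every $Z^0\in\hat K^n$ starts a Lloyd sequence, obtained by resolving ties in favor of the lowest index. Indeed, for $i<j$ the affine function $|x-z_j|^2-|x-z_i|^2$ is then nonnegative at the points assigned to $i$ and negative at those assigned to $j$. It has the same signs at $z_i'$ and $z_j'$, so $z_i'\ne z_j'$.

Expanding the square gives
$$\int w_i\,\big(|x-z_i|^2-|x-z_i'|^2\big)\,d\mu=m_i|z_i'-z_i|^2. \tag{2.1}$$
If $\mu$ vanishes on hyperplanes, the choice of allocation is immaterial on $\hat K^n$. In that case $\mathcal G$ is differentiable there, and [4, 10]
$$\frac{\partial\mathcal G}{\partial z_i}(Z)=2m_i(z_i-z_i'). \tag{2.2}$$
The setting of [5] is the case in which $S=K$ and $\mu$ has an almost everywhere positive density.

We use the following theorem, which is related to Tarski's plank problem.

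**Theorem 2.2 (Kadets [6]).** *If convex bodies $A_1,\dots,A_m\subset\mathbb R^d$ cover a convex body $A$, then $\sum_j r(A_j)\ge r(A)$.*

## 3. Uniform nondegeneracy and weak global convergence

Each statement below specifies whether it needs one of the following assumptions. The second implies the first.

**Assumption 3.1.** The support of $\mu$ is convex, so $S=K$.

**Assumption 3.2.** The measure $\mu$ has a density $\rho=g\,\psi^\alpha$ on $K$. Here $\alpha\ge0$, the function $\psi\ge0$ is concave on $K$ and positive in its interior, and
$$0<\operatorname{ess\,sup}g\le\Lambda\operatorname{ess\,inf}g<\infty .$$

The case $\alpha=0$ describes densities bounded above and below. The case $\alpha>0$ allows the density to vanish like a power of the distance to $\partial K$. We set
$$\varphi(s)=\frac s2\,\omega\Big(\frac s2\Big),\qquad \kappa=\frac{2}{(d+\alpha+1)\sqrt\Lambda}.$$

### 3.1. Some lemmas

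In the first three lemmas, $Z\to Z'$ is a Lloyd step with $Z\in\hat K^n$. We write
$$V_i=V_i(Z),\qquad r_i=r(V_i),\qquad \delta_i=\operatorname{dist}(z_i',\partial V_i).$$
We first bound the depth $\delta_i$ of the centroid in terms of the inradius. The homothety in the proof is the classical device for locating the centroid of a convex body; see [1].

**Lemma 3.3.** *Under Assumption 3.1, $\delta_i\ge\varphi(r_i)>0$. Under Assumption 3.2, $\delta_i\ge\kappa r_i$.*

*Proof.* For a unit vector $\nu$, let $h(x)=\nu\cdot x-\min_{y\in V_i}\nu\cdot y$. Since $V_i$ is convex and contains $z_i'$, the number $\delta_i$ is the minimum of $h(z_i')$ over $\nu$. Fix $\nu$ and a ball $B(y,r_i)\subset V_i$.

On $B(y,r_i/2)$ we have $w_i=1$ and $h\ge r_i/2$. This ball has mass at least $\omega(r_i/2)$, because $y\in K=S$. Thus $0<m_i\le1$. As $h\ge0$ on $V_i$,
$$h(z_i')=\frac1{m_i}\int w_ih\,d\mu\ge\varphi(r_i).$$

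Now let Assumption 3.2 hold, and put $N=d+\alpha\ge1$. Let $P$ be the probability measure on $V_i$ with density proportional to $\psi^\alpha$, and let $E$ be its expectation. Let $H\ge2r_i$ be the maximum of $h$ on $V_i$, attained at $x_0$, and put $u=h/H$.

For $0<a<1$, the map $x\mapsto(1-a)x+ax_0$ sends $V_i$ into $V_i\cap\{u\ge a\}$. Its Jacobian is $(1-a)^d$, and $\psi((1-a)x+ax_0)\ge(1-a)\psi(x)$. Hence $P(u\ge a)\ge(1-a)^N$, which gives
$$Eu\ge\frac1{N+1},\qquad P(u<a)\le Na .$$

Let $t=h(z_i')/H$. The definition of the centroid says that $E[g\,(u-t)]=0$. Therefore $E(u-t)_+\le\Lambda E(t-u)_+$, and
$$\frac1{N+1}-t\le E(u-t)\le(\Lambda-1)E(t-u)_+=(\Lambda-1)\int_0^tP(u<a)\,da\le\frac{(\Lambda-1)Nt^2}{2}.$$
With $s=(N+1)t$, this implies $1\le s+(\Lambda-1)s^2/2$. The right side is strictly increasing for $s\ge0$, and at $s=\Lambda^{-1/2}$ it equals $1-(1-\Lambda^{-1/2})^2/2\le1$. So $s\ge\Lambda^{-1/2}$, and $h(z_i')=tH\ge\kappa r_i$. ∎

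The next lemma is the central step. Part (2) says that a large region cannot shrink too quickly. Part (3) says that any proper group of regions gains size from some region outside the group.

**Lemma 3.4.** *Let Assumption 3.1 hold. Then $Z'\in\hat K^n$, and the inradii $r_i'=r(V_i(Z'))$ satisfy the following.*

1. *$|z_i'-z_j'|\ge\delta_i+\delta_j$ for $i\ne j$.*
2. *$r_i'\ge\delta_i/2$ for every $i$.*
3. *For every nonempty proper subset $J\subset\{1,\dots,n\}$ there is an index $i\notin J$ with*
$$\sum_{j\in J}r_j'\ge\frac{\delta_i}{4}.$$

*Proof.* The balls $B(z_i',\delta_i)$ are nonempty by Lemma 3.3. They lie in the interiors of the regions $V_i$, so they are pairwise disjoint and contained in $K$. This proves (1) and shows that $Z'\in\hat K^n$. By (1), $B(z_i',\delta_i/2)\subset V_i(Z')$, which proves (2).

For (3), choose $i\notin J$ and $j\in J$ so that $L=|z_i'-z_j'|$ is as small as possible. By (1), $L\ge\delta_i$. Consider the ball
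$$B=\tfrac34z_j'+\tfrac14B(z_i',\delta_i).$$
It has radius $\delta_i/4$, and it lies in $K$ by convexity. Every $x\in B$ satisfies
$$|x-z_j'|<\frac{L+\delta_i}4\le\frac L2 .$$
For every $l\notin J$ we have $|z_l'-z_j'|\ge L$, and hence $|x-z_l'|>L/2$. So the nearest generators to $x$ have their indices in $J$. The regions of $Z'$ with indices in $J$ therefore cover $\overline B$, and Theorem 2.2 gives (3). ∎

The remaining two lemmas do not use convexity of $S$. The usual descent estimate weights each displacement by the mass of its region, and so says little about light regions. The following estimate avoids those weights.

**Lemma 3.5.** *Let $f=\operatorname{dist}(\cdot,Z)$, $f'=\operatorname{dist}(\cdot,Z')$ and $b=\max_S|f-f'|$. Then*
$$\mathcal G(Z)-\mathcal G(Z')\ge\sum_im_i|z_i'-z_i|^2, \tag{3.1}$$
$$\mathcal G(Z)-\mathcal G(Z')\ge\frac12\int(f-f')^2\,d\mu\ge\frac{b^2}{8}\,\omega\Big(\frac b4\Big). \tag{3.2}$$
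*Moreover, $\eta=\max_i|z_i'-z_i|$ satisfies $b\ge\eta^2/(2\ell)$. Under Assumption 3.1 it satisfies $b\ge\eta$.*

*Proof.* Put $e_i(x)=|x-z_i'|$, so that $e_i\ge f'$. By (2.1),
$$\mathcal G(Z)-\mathcal G(Z')=\sum_i\int w_i\,\big(|z_i'-z_i|^2+e_i^2-f'^2\big)\,d\mu .$$
This gives (3.1).

Where $w_i>0$ we have $f(x)=|x-z_i|$, and so $|f-f'|\le|z_i'-z_i|+(e_i-f')$. Since $(e_i-f')^2\le e_i^2-f'^2$, it follows that
$$(f-f')^2\le2\big(|z_i'-z_i|^2+e_i^2-f'^2\big).$$
This proves the first inequality in (3.2). The function $f-f'$ is $2$-Lipschitz, so $|f-f'|\ge b/2$ on a ball of radius $b/4$ centered in $S$. This proves the second.

If $z_i'\ne z_i$, then $m_i>0$. Since $f,f'\le\ell$ on $K$, identity (2.1) gives
$$m_i|z_i'-z_i|^2\le\int w_i\,(f^2-f'^2)\,d\mu\le2\ell b\,m_i .$$
Hence $b\ge\eta^2/(2\ell)$. If $S=K$, we may instead evaluate at $z_i'\in V_i\subset S$, where $f=|z_i'-z_i|$ and $f'=0$. This gives $b\ge\eta$. ∎

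**Lemma 3.6.** *Let $Z^{(j)}\in\hat K^n$ converge to $Z\in K^n$. Suppose that each $Z^{(j)}$ admits a Lloyd step, and that the displacements in these steps tend to zero. Then $Z$ is centroidal.*

*If $\mu$ vanishes on hyperplanes, the allocation for $Z$ can be chosen so that each generator with $m_i>0$ differs from all other generators. The generators with $m_i>0$ then form a CVT.*

*Proof.* Pass to a subsequence along which the allocations converge weak-$*$ in $L^\infty(\mu)$, say $w_i^{(j)}\to w_i$. Then $w_i\ge0$ and $\sum_iw_i=1$ almost everywhere. Moreover,
$$\int w_i^{(j)}F_j\,d\mu\to\int w_iF\,d\mu$$
whenever continuous functions $F_j$ converge uniformly on $K$ to $F$.

First take $F_j=|x-z_i^{(j)}|-\operatorname{dist}(x,Z^{(j)})$. The integrals on the left vanish. The limit $F$ is nonnegative and is positive outside $V_i(Z)$, so $w_i=0$ almost everywhere outside $V_i(Z)$. After a change on a null set, $(w_i)$ is an allocation for $Z$.

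Next take $F_j=x-z_i^{(j)}$. The integral on the left is a mass times a displacement, so it tends to zero. Hence
$$\int w_i\,(x-z_i)\,d\mu=0, \tag{3.3}$$
and $Z$ is centroidal.

Suppose that $z_i=z_l$ with $l\ne i$. Let $\nu_j$ be the unit vector in the direction of $z_i^{(j)}-z_l^{(j)}$. Along a further subsequence, $\nu_j\to\nu$. The affine function
$$A_j(x)=\nu_j\cdot\Big(x-\tfrac12\big(z_i^{(j)}+z_l^{(j)}\big)\Big)$$
is nonnegative on $V_i(Z^{(j)})$, so $w_i^{(j)}|A_j|=w_i^{(j)}A_j$. Passing to the limit and using (3.3), we get
$$\int w_i\,|\nu\cdot(x-z_i)|\,d\mu=0 .$$
If $\mu$ vanishes on hyperplanes, this forces $m_i=0$.

In that case, delete the generators with $m_i=0$. The remaining generators are distinct, and their regions contain the old ones and overlap only in null sets. Each remaining $w_i$ is therefore almost everywhere the indicator of its new region. By (3.3), these generators form a CVT. ∎

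### 3.2. Uniform nondegeneracy

Define positive numbers, depending only on $\mu$ and $n$, by
$$a_0=\frac{r(K)}n,\qquad a_p=\frac{\varphi(a_{p-1})}{4n}\quad(1\le p\le n-1).$$

**Theorem 3.7 (Uniform nondegeneracy).** *Let Assumption 3.1 hold, and put $D=a_{n-1}$. Every Lloyd sequence satisfies, for all $k\ge n-1$ and all $i\ne j$,*
$$|z_i^k-z_j^k|\ge D,\qquad r(V_i(Z^k))\ge D,\qquad \mu(\operatorname{int}V_i(Z^k))\ge\omega(D). \tag{3.4}$$
*Under Assumption 3.2, the same conclusions hold with*
$$D=\frac{r(K)}{\big(3(d+\alpha+1)\sqrt\Lambda\,\big)^{n-1}}. \tag{3.5}$$

*Proof.* Write $r_i^k=r(V_i(Z^k))$. The mass bound follows from the inradius bound, so we prove the other two.

STEP 1: *General measures.* We claim that for $0\le p\le n-1$ and every $k\ge p$, at least $p+1$ of the numbers $r_i^k$ are at least $a_p$. For $p=0$ this follows from Theorem 2.2, applied to $K$.

Let $1\le p\le n-1$ and $k\ge p$. By induction there is a set $I$ of $p$ indices with $r_i^{k-1}\ge a_{p-1}$. By Lemma 3.3, the depths in the step $Z^{k-1}\to Z^k$ satisfy $\delta_i\ge\varphi(a_{p-1})$ for $i\in I$. Lemma 3.4(2) gives $r_i^k\ge a_p$ for $i\in I$. Lemma 3.4(3), applied to the complement of $I$, gives
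$$\sum_{j\notin I}r_j^k\ge\frac{\varphi(a_{p-1})}4 .$$
Thus $r_j^k\ge a_p$ for some $j\notin I$, and the claim follows.

The case $p=n-1$ is the inradius bound. If $k\ge n-1$, the case $p=n-2$ shows that one of any two regions of $Z^{k-1}$ has inradius at least $a_{n-2}$. Lemmas 3.3 and 3.4(1) then give
$$|z_i^k-z_j^k|\ge\varphi(a_{n-2})\ge a_{n-1}.$$

STEP 2: *Densities satisfying Assumption 3.2.* To avoid losing a factor $n$ at each step, we follow sums of inradii. Put
$$\sigma_p(k)=\min_{|J|=n-p}\ \sum_{j\in J}r_j^k,\qquad 0\le p\le n-1 .$$
Theorem 2.2 gives $\sigma_0(k)\ge r(K)$ for every $k$.

Let $p\ge1$ and $|J|=n-p$. By Lemmas 3.3 and 3.4, there is an index $i\notin J$ such that
$$\sum_{j\in J}r_j^{k+1}\ge\frac\kappa2\sum_{j\in J}r_j^k\qquad\text{and}\qquad\sum_{j\in J}r_j^{k+1}\ge\frac\kappa4\,r_i^k .$$
Adding one third of the first inequality to two thirds of the second gives
$$\sum_{j\in J}r_j^{k+1}\ge\frac\kappa6\sum_{j\in J\cup\{i\}}r_j^k .$$
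Hence $\sigma_p(k+1)\ge(\kappa/6)\,\sigma_{p-1}(k)$. By induction,
$$\sigma_p(k)\ge(\kappa/6)^p\,r(K)\qquad\text{for all }k\ge p .$$
For $p=n-1$ this is the inradius bound with the constant (3.5). Finally, for $k\ge n-1$,
$$|z_i^k-z_j^k|\ge\kappa\,(r_i^{k-1}+r_j^{k-1})\ge\kappa\,\sigma_{n-2}(k-1)\ge6D .\qquad∎$$

**Remark 3.1.** The earlier iterates are controlled explicitly by $Z^0$. Lemmas 3.3 and 3.4 give
$$r_i^{k+1}\ge\varphi(r_i^k)/2,\qquad |z_i^{k+1}-z_j^{k+1}|\ge\varphi(r_i^k)$$
for all $k$. Together with (3.4), this supplies the estimate for $D_{Z^0}$ left open in [5, Remark 3.3].

**Remark 3.2.** The proof does not use the energy. The bound (3.5) therefore remains valid if the density changes at every step, provided that Assumption 3.2 always holds with the same $K$, $\alpha$ and $\Lambda$.

### 3.3. Main result

**Theorem 3.8 (Uniform weak global convergence).** *Let $\mu$ be any compactly supported Borel probability measure, and let $(Z^k)$ be a Lloyd sequence.*

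1. *For every $\varepsilon>0$,*
$$\#\big\{k:\ \max_i|z_i^{k+1}-z_i^k|\ge\varepsilon\big\}\le\frac{8\ell^2}{\beta^2\,\omega(\beta/4)}, \tag{3.6}$$
*where $\beta=\varepsilon^2/(2\ell)$. If $S$ is convex, one may take $\beta=\varepsilon$. In particular, $\|Z^{k+1}-Z^k\|\to0$.*

2. *Every limit point is centroidal. If $\mu$ vanishes on hyperplanes, then $\nabla\mathcal G(Z^k)\to0$, and every limit point becomes a CVT once its generators of zero mass are deleted.*

3. *Suppose that $S$ is convex, and let $D$ be as in Theorem 3.7. Then all iterates with $k\ge n-1$, and all limit points, are nondegenerate and satisfy (3.4). Moreover,*
$$\sum_{k\ge n-1}\|Z^{k+1}-Z^k\|^2\le\frac{\ell^2}{\omega(D)} .$$
*Let $\Gamma$ be the set of nondegenerate centroidal configurations. For every $\varepsilon>0$, the number of indices $k$ with $\operatorname{dist}(Z^k,\Gamma)\ge\varepsilon$ is bounded in terms of $\mu$, $n$ and $\varepsilon$ alone.*

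*Proof.* By Lemma 3.5, the energy never increases, and each step counted in (3.6) lowers it by at least $\beta^2\omega(\beta/4)/8$. Since $0\le\mathcal G\le\ell^2$ on $K^n$, this proves (1). Part (2) follows from (1), Lemma 3.6 and (2.2).

Now let $S$ be convex. The assertion about the iterates is Theorem 3.7. A limit point has generators at least $D$ apart, and it is centroidal. It therefore generates a constant Lloyd sequence, so Theorem 3.7 applies to it as well. For $k\ge n-1$ all masses are at least $\omega(D)$, and summing (3.1) gives the bound on the series.

Finally, let $\mathcal K$ be the compact set of configurations in $K^n$ whose generators are at least $D$ apart. All its elements are nondegenerate. There is an $\varepsilon'>0$ such that every step from a configuration $Z\in\mathcal K$ with $\operatorname{dist}(Z,\Gamma)\ge\varepsilon$ moves some generator by at least $\varepsilon'$. Otherwise, compactness and Lemma 3.6 would give a point of $\Gamma$ at distance at least $\varepsilon$ from $\Gamma$. The required number of indices is thus at most $n-1$ plus the bound (3.6) for $\varepsilon'$. ∎

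**Remark 3.3.** Suppose that $\mu$ has a density $\rho\ge\rho_0>0$ on $K$, and let $|K|$ be the volume of $K$. Shrinking $K$ toward any of its points shows that $\omega(s)\ge\rho_0|K|(s/\ell)^d$ for $s\le\ell$. Hence, for $\varepsilon\le\ell$, at most
$$\frac{8\cdot4^d}{\rho_0|K|}\Big(\frac\ell\varepsilon\Big)^{d+2}$$
iterations move a generator by $\varepsilon$ or more. This holds for every number of generators and every initial configuration.

### 3.4. Sharpness

The first proposition shows that the waiting time $n-1$ cannot be reduced. It also shows that the inradius bound (3.5), with $\alpha=0$, has the right exponential order in $n$ and exactly the right power of $\Lambda$.

**Proposition 3.9.** *Let $K=[0,1]^d$ with $d\ge1$.*

1. *For the uniform measure and each $k\le n-2$, the infima over $Z^0$ of $|z_1^k-z_2^k|$ and of $r(V_1(Z^k))$ are zero. For $k=n-1$, they are at most $2\cdot4^{-(n-1)}$ and $4^{-(n-1)}r(K)$, respectively.*
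2. *For every $\Lambda>1$ there is a density with $\sup\rho=\Lambda\inf\rho$ that has the following property. For every $n\ge2$, some Lloyd sequence satisfies, for all $k\ge0$,*
$$r(V_1(Z^k))\le\Lambda^{-(n-1)/2}\,r(K),\qquad|z_1^k-z_2^k|\le\Lambda^{-(n-2)/2}.$$

*Proof.* We use densities that depend only on the first coordinate, and generators $z_i=(x_i,\frac12,\dots,\frac12)$ with $x_1<\dots<x_n$. The regions are slabs, the generators keep this form, and the $x_i$ follow the one-dimensional Lloyd iteration. Also $r(K)=\frac12$, so
$$r(V_1)=\frac{x_1+x_2}2\,r(K).$$

(1) For the uniform density, the iteration is
$$x_1'=\frac{x_1+x_2}4,\qquad x_i'=\frac{x_{i-1}+2x_i+x_{i+1}}4\quad(1<i<n),\qquad x_n'=\frac{x_{n-1}+x_n+2}4 .$$
Start from $x_i^0=is$ and let $s\downarrow0$. Each iterate converges to the corresponding iterate of this affine recursion started at zero. For the latter, induction gives
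$$x_i^k=0\quad(i\le n-k),\qquad x_{n-k+1}^k=2\cdot4^{-k}\quad(1\le k\le n-1).$$
The assertions follow.

(2) Put $q=\sqrt\Lambda$. For all integers $i\le n$, let
$$t_i=q^{\,i-n},\qquad y_i=\frac{2t_i}{1+q}\in(t_{i-1},t_i).$$
Let $\rho$ be proportional to $\Lambda$ on each interval $(t_{i-1},y_i)$, and to $1$ elsewhere. This density does not depend on $n$.

Since $t_i-y_i=q\,(y_i-t_{i-1})$, the centroid of $[t_{i-1},t_i]$ is $y_i$. Also $(y_i+y_{i+1})/2=t_i$. Start from $x^0=(y_1,\dots,y_n)$. The regions are $[0,t_1]$ and $[t_{i-1},t_i]$ for $2\le i\le n$, so $x^1\le x^0$ in every coordinate.

The centroid of an interval is nondecreasing in both endpoints, so the iteration preserves the coordinatewise order. Hence $x^k\le x^0$ for all $k$. In particular, $(x_1^k+x_2^k)/2\le t_1=q^{1-n}$ and $x_2^k\le t_2=q^{2-n}$. ∎

The second proposition shows that convexity cannot be removed from Theorem 3.7, even when the algorithm starts inside the domain.

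**Proposition 3.10.**

1. *If $S$ is not convex, then for some $n$ there is a Lloyd sequence with $\mu(V_n(Z^k))=0$ for all $k\ge0$.*
2. *Let $d\ge2$, and let $\Omega$ be a bounded open set whose closure is not convex. There are a smooth positive density on $\overline\Omega$, an integer $n$, and distinct initial generators in $\Omega$ such that $\mu(V_n(Z^k))=0$ for all $k\ge1$.*

*In both cases every limit point is degenerate.*

*Proof.* (1) Choose $p\in K\setminus S$, and put $\tau=\operatorname{dist}(p,S)$. Let $Z^0$ consist of a finite subset of $S$ and the point $z_n^0=p$. Take the subset so dense that $\mathcal G(Z^0)<\tau^2\omega(\tau/2)/4$. All iterates satisfy the same inequality.

If $\operatorname{dist}(x,Z^k)\ge\tau$ for some $x\in S$, then integration over $B(x,\tau/2)$ would contradict this inequality. So a generator at $p$ is never nearest to a point of $S$. By induction, $z_n^k=p$ and $V_n(Z^k)\cap S=\emptyset$ for all $k$. A limit point satisfies the same energy bound and has $z_n=p$, so its last region also misses $S$.

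(2) A closed set that is not convex is not midpoint convex. We can therefore choose $a,b\in\Omega$ with $p=(a+b)/2\notin\overline\Omega$. Put $\tau=\operatorname{dist}(p,\overline\Omega)$. Choose $o\in\Omega$ on the line through $a$ and $b$, just beyond $a$, and let $\nu_n$ be the unit vector from $o$ toward $a$ and $b$.

Choose $y_1,\dots,y_{n-1}\in\Omega\setminus\{o\}$ so that every point of $\overline\Omega$ is within $\tau/2$ of some $y_i$. Since $d\ge2$, we may arrange that the unit vectors $\nu_i=(y_i-o)/|y_i-o|$, together with $\nu_n$, are pairwise distinct.

Set $z_i^0=o+t\nu_i$, with $t>0$ so small that these points lie in $\Omega$. Their regions are the intersections of $K$ with the cones
$$\{x:\ (x-o)\cdot\nu_i\ge(x-o)\cdot\nu_j\text{ for all }j\}.$$
The interior of cone $i$ contains $y_i$ for $i<n$. The interior of cone $n$ contains $a$ and $b$.

Choose $0<s<\tau/4$ so that the balls of radius $s$ about $y_1,\dots,y_{n-1},a,b$ lie in $\Omega$ and in their respective cones, and so that the $y_i$ are more than $4s$ apart. Let $\chi\ge0$ be a smooth radial function of integral one supported in $B(0,s)$. On $\overline\Omega$, take the density proportional to
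$$\sum_{i<n}\chi(x-y_i)+\epsilon\,\big(\chi(x-a)+\chi(x-b)\big)+\epsilon^2 .$$
For small $\epsilon>0$, the centroid of $V_n(Z^0)$ is within $s$ of $p$. For small $\epsilon$ it is also true that every Borel set containing $B(y_i,s)$ and missing the other balls $B(y_l,s)$ has its centroid within $s$ of $y_i$. Thus $Z^1$ satisfies
$$|z_i-y_i|\le s\quad(i<n),\qquad|z_n-p|\le s. \tag{3.7}$$

Suppose that $Z$ satisfies (3.7). Every point of $\overline\Omega$ is within $\tau/2+s$ of some $z_i$ with $i<n$, and is at distance at least $\tau-s>\tau/2+s$ from $z_n$. So $V_n(Z)$ misses $\overline\Omega$, and $z_n$ does not move.

For $i<n$, each point of $B(y_i,s)$ is at distance less than $2s$ from $z_i$ and more than $2s$ from every other generator. So $V_i(Z)$ contains $B(y_i,s)$ and misses the other balls $B(y_l,s)$. Hence (3.7) holds after the step. It therefore holds for all $k\ge1$ and at every limit point. ∎

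Theorem 3.8(3) and Proposition 3.10(1) give the following characterization.

**Corollary 3.11.** *For a compactly supported probability measure, the following are equivalent.*

- *The support is convex.*
- *For every $n$, all limit points of all Lloyd sequences in $\hat K^n$ are nondegenerate.*

## 4. Conclusions and open questions

For a measure with compact convex support, $n-1$ Lloyd steps bring every initial configuration into one explicit compact set of nondegenerate configurations, and all later iterates remain there. For densities bounded above and below, the worst-case size of the smallest region is exponential in $n$. Without convexity a region may be lost, but the steps still tend to zero and the limit points are still centroidal. This settles the questions of [5] about explicit separation and about convexity, and settles the question about general measures for compact supports.

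Several quantitative questions remain. For the uniform measure on the cube, the best inradius bound valid for all $k\ge n-1$ lies between $(3(d+1))^{-(n-1)}r(K)$ and $4^{-(n-1)}r(K)$. We do not know whether the base must grow with $d$. We also do not know whether the exponent $d+2$ in Remark 3.3 is optimal. Finally, Lemmas 3.3 and 3.4 use the convexity of Euclidean Voronoi regions, so they do not cover the $\ell^1$ and $\ell^\infty$ distortions mentioned in [5].
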